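\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\GS}{\mathrm{GS}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\cond}{\rightsquigarrow}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}

\title{Asymptotic normality of private Siegel--Tukey statistics via three transpositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
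We give a short, self-contained derivation of the limiting null distribution of the differentially private scale tests of Levine and Ramsay, known as RPST tests. Their limit theorem is false as printed: it fails, for instance, for the arctangent transformation without truncation. We prove its conclusion in every case in which it is true. Namely, the test statistic is asymptotically standard normal if and only if the largest transformed rank is negligible compared with the null standard deviation. The proof uses three transpositions of the ranks and one integration, and it quotes no central limit theorem. We also determine what a polynomial growth condition on the transformation does guarantee.

\noindent{\it Key words and phrases:} Differential privacy, rank testing, scale testing, sampling without replacement, exchangeable pairs.
\end{abstract}

\section{Introduction}

Rank statistics suit differential privacy \cite{DMNS}, because a single observation has a bounded effect on them. Couch et al.\ \cite{Couch} used this to construct private tests of location. Levine and Ramsay \cite{LR} then constructed private tests of scale, the \emph{rank-transformed percentile-modified Siegel--Tukey tests}, or RPST tests. These combine the ranking of Siegel and Tukey \cite{ST}, the percentile modification of Gastwirth \cite{Gastwirth}, an increasing transformation $\psi$ of the ranks, and Laplace noise.

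The main theorem of Levine and Ramsay \cite[Theorem 3.3]{LR} states that the standardized RPST statistic is asymptotically normal under the null hypothesis whenever $\psi$ grows at most polynomially. Their argument computes the variance, bounds it from below by a recursion, checks moment conditions of all orders, and applies the theorem of Wald and Wolfowitz \cite{WW}. The lower bound is incorrect, and the theorem has counterexamples, so it cannot be proved verbatim. The most that can be done is to identify all the cases in which its conclusion holds, and to prove it in those cases. We do this here.

The proof rests on the fact that exchanging two ranks moves the rank sum by at most the largest transformed rank, $M$. It has three steps. (i) One transposition gives an identity for the rank sum, of which the variance formula is a special case. (ii) Two more transpositions give a nearby copy of the rank sum that is independent of the pair exchanged in the first step. (iii) The characteristic function therefore satisfies the Gaussian differential equation up to a small error, and we integrate. These devices come from Stein's method, and the closest earlier arguments are those of Goldstein and Reinert \cite{GR}, Chen and R\"ollin \cite{CR} and Roos \cite{Roos}. Section~\ref{sec:earlier} says what is borrowed and what is avoided.

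Our contributions are the following. (i) We give a necessary and sufficient condition for the normal limit, see Theorem~\ref{thm:main}. The whole proof is Appendix~\ref{app:proofs}, and the only outside results it uses are L\'evy's continuity theorem and Slutsky's lemma. (ii) We verify the condition for broad classes of transformations, see Proposition~\ref{prop:yes}. (iii) We show that polynomial growth alone is not enough, see Proposition~\ref{prop:no}.

\section{Preliminaries}

\subsection{Problem of study}

Two groups, of sizes $n_1,n_2\geq1$, are drawn from distributions $F$ and $G$, and $n=n_1+n_2$. The null hypothesis is $H_0\colon F=G$. We use the sampling conditions of \cite{LR}, omitting the location-scale assumption, which plays no role under $H_0$.

\begin{condition}\label{c:sample}
The observations $X_1,\dots,X_{n_1}\sim F$ and $Y_1,\dots,Y_{n_2}\sim G$ are mutually independent, and $F$ and $G$ are absolutely continuous.
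\end{condition}

\begin{condition}\label{c:sizes}
As $n\to\infty$, the proportion $n_1/n$ tends to some $\lambda\in(0,1)$.
\end{condition}

\subsection{Transformed ranks}

Throughout, $\psi\colon[0,\infty)\to[0,\infty)$ is a fixed, strictly increasing function with $\psi(0)=0$. The number of truncated points, $Q\in\{0,\dots,n-1\}$, may depend on $n$ in any way, and we put $m=n-Q$. The $Q$ most central points of the combined sample get rank $0$. The other points get the ranks $m,m-1,\dots,1$, working inward from the two extremes in a fixed pattern. The \emph{score} of a point of rank $r$ is $\psi(r)$. In increasing order, the scores are
\[
(a_1,\dots,a_n)=(\underbrace{0,\dots,0}_{Q},\psi(1),\dots,\psi(m)).
\]
We write
\[
M=\psi(m),\qquad \bar a=\frac1n\sum_{i=1}^n a_i,\qquad S^2=\sum_{i=1}^n(a_i-\bar a)^2 .
\]
The scores are not all equal, so $S>0$. Let $A_1,\dots,A_n$ be the scores of $X_1,\dots,X_{n_1}$, $Y_1,\dots,Y_{n_2}$, in this order. Under Condition~\ref{c:sample} and $H_0$, the observations are exchangeable and almost surely distinct. Hence $A_i=a_{\pi(i)}$ for a uniformly random permutation $\pi$.

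\subsection{Sampling without replacement}\label{sec:earlier}

Under $H_0$, the scores of group 1 are thus a sample without replacement. Asymptotic normality of the sum of such a sample is classical \cite{WW,Noether,Hoeffding,ER,Hajek}, and we claim no novelty for it. The shortest classical route we know is that of H\'ajek \cite{Hajek}. It computes the variance, couples the sample with one of binomial size, bounds the mean square difference of the two sums, and then invokes Lindeberg's theorem for independent variables.

Our route, Lemma~\ref{lem:swap}, follows Stein's method instead. The first step is an exchangeable pair identity \cite{Stein}, for the pair that Goldstein and Reinert \cite{GR} use in this setting. They go on to reweight the pair by its squared difference, build a coupling in three cases, and apply bounds on the solution of Stein's equation; see also \cite[Theorem 5.1]{Goldstein}. The idea of a nearby copy that is independent of the increment is taken from Bolthausen \cite{Bolthausen} and Chen and R\"ollin \cite{CR}. The use of a differential equation for the characteristic function goes back to Tikhomirov \cite{Tikhomirov}. Roos \cite{Roos} combines that equation with transpositions and obtains a sharper and more general estimate than ours, through an identity for permanents with three remainder sums and a case analysis of overlapping indices.

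The simplification here is that, for two samples, symmetry reduces everything to one fixed pair of positions. The last two steps of the Fisher--Yates shuffle \cite{Durstenfeld}, run in its inside-out form, then supply the independent copy. This leaves a single error term and no cases. It needs no separate variance computation, no reweighting, no solution of Stein's equation, and no limit theorem for independent sums.

\section{Private Siegel--Tukey tests}

\subsection{Definition}

We recall the statistic of \cite{LR}. Fix $\eps_U,\eps_d,\delta>0$. Let $Z$ and $Z'$ be standard Laplace variables, with density $e^{-|z|}/2$, independent of each other and of the data.

\begin{definition}
The non-private and private RPST statistics are
\[
U_1=\sum_{i=1}^{n_1}(A_i-\bar a),\qquad \widetilde U_1=U_1+Z\cdot\GS^*/\eps_U,
\]
where $\GS^*=\max\{\psi(m),\ \psi(m)+\psi(m-1)-\bar a\}$.
\end{definition}

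The only property of $\GS^*$ that we need is the evident bound $M\leq\GS^*\leq2M$. For group sizes $x$ and $n-x$, the reference variance of \cite{LR} is
\begin{align}
\sigma^2(x,n-x,\psi,Q)&=\frac xn\Big(1-\frac xn\Big)\sum_i a_i^2+\frac{2x}{n}\Big(\frac{x-1}{n-1}-\frac xn\Big)\sum_{i<j}a_ia_j\notag\\
&=\frac{x(n-x)}{n^2(n-1)}\Big\{n\sum_i a_i^2-\Big(\sum_i a_i\Big)^2\Big\}
=\frac{x(n-x)}{n(n-1)}\,S^2.\label{eq:var}
\end{align}
The group sizes are estimated privately through $d_1=|n_1-n/2|$. Put
\[
d_1^*=\max\big\{\big\lceil d_1+(Z'+\ln(2\delta))/\eps_d\big\rceil,\,0\big\}.
\]
When $n$ is odd, $d_1^*$ is then moved by $1/2$, upward if it is zero and downward otherwise. With $\widetilde n_1=n/2-d_1^*$ and $\widetilde n_2=n-\widetilde n_1$, we abbreviate
\[
\sigma^2=\sigma^2(n_1,n_2,\psi,Q),\qquad \widetilde\sigma^2=\sigma^2(\widetilde n_1,\widetilde n_2,\psi,Q).
\]
The test refers $\widetilde U_1/\widetilde\sigma$ to the standard normal distribution. This ratio may be defined arbitrarily on the event $\widetilde\sigma^2\leq0$, whose probability will be seen to tend to zero.

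\subsection{Theory}

Our main result says exactly when this reference distribution is asymptotically correct. The symbol $\cond$ denotes convergence in distribution.

\begin{theorem}\label{thm:main}
Assume $H_0$ and Conditions~\ref{c:sample} and~\ref{c:sizes}, and let $\eps_U,\eps_d,\delta>0$. Then
\begin{equation}\label{eq:clt}
\frac{\widetilde U_1}{\sigma(\widetilde n_1,\widetilde n_2,\psi,Q)}\cond\cN(0,1)
\end{equation}
if and only if $M/S\to0$. The same equivalence holds along any infinite set of sample sizes.
\end{theorem}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:proofs}. Since it is an equivalence, and assumes neither continuity nor a growth bound, it contains every true instance of \cite[Theorem 3.3]{LR}. The criterion $M/S\to0$ is a form of Noether's condition \cite{Noether,Hoeffding}. It forces $m\to\infty$, because $S^2\leq\sum_i a_i^2\leq mM^2$. In place of this criterion, Levine and Ramsay assume the following.

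\begin{condition}\label{c:growth}
The transformation $\psi$ is continuous, and $\psi(n)=O(n^k)$ for some $k>0$.
\end{condition}

Their wording is ``for any $k>0$'', and their examples show that ``some'' is meant. The next two propositions treat both readings. The first gives positive results.

\begin{proposition}\label{prop:yes}
We have $M/S\to0$ in each of the following cases.
\begin{enumerate}[(i)]
\item $m\to\infty$, $\psi(j+1)/\psi(j)\to1$ as $j\to\infty$, and either $\psi$ is unbounded or $Q\to\infty$.
\item $Q=\lfloor nq\rfloor$ for a fixed $q\in(0,1)$, and $\psi(n)=o(\sqrt n)$.
\item $\mu_4=O(\mu_2^2)$, where $\mu_r=n^{-1}\sum_i(a_i-\bar a)^r$.
\end{enumerate}
Moreover:
\begin{enumerate}[(i)]
\setcounter{enumi}{3}
\item Let Condition~\ref{c:growth} hold. Suppose that $Q=\lfloor nq\rfloor$ for a fixed $q\in(0,1)$, or that $Q$ is constant and $\psi$ is unbounded. Then $M/S\to0$ as $n\to\infty$ outside a set of density zero.
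\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:psi}. Part (i) covers $\ln(1+x)$ and every power $x^k$, $k>0$, for any truncation with $m\to\infty$. It also covers $\tan^{-1}x$ with $Q=\lfloor nq\rfloor$ and $0<q<1$. For such $Q$, part (ii) proves the printed theorem under the reading ``for every $k>0$''. Part (iii) shows that, of the moment conditions in \cite[Condition 4 and Lemma A.7]{LR}, the one of order four suffices. The next result shows that the exceptions in part (iv) cannot be removed.

\begin{proposition}\label{prop:no}
Condition~\ref{c:growth} does not imply $M/S\to0$. More precisely:
\begin{enumerate}[(i)]
\item Let $Q$ be constant and let $\psi$ have a finite limit $\psi_\infty$. Then $M/S\to0$ if and only if $\sum_{j\geq1}(\psi_\infty-\psi(j))^2=\infty$. In particular, \eqref{eq:clt} fails for $\psi=\tan^{-1}$.
\item For each $k>1/2$, there is an unbounded $\psi$ satisfying Condition~\ref{c:growth} with exponent $k$ such that $M/S\not\to0$ for every constant $Q$ and for every $Q=\lfloor nq\rfloor$ with $0<q<1$.
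\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:correction}. As $\tan^{-1}$ is bounded, it is a counterexample under either reading of the growth condition.

\begin{remark}
The simulations of \cite{LR} use five transformations and four values of $q$. The normal limit holds for nineteen of these twenty pairs, by Proposition~\ref{prop:yes}(i). It fails for the remaining pair, $\psi=\tan^{-1}$ with $q=0$.
\end{remark}

\section{Conclusion}

One ratio, $M/S$, decides whether an RPST statistic has a standard normal limit under the null hypothesis. It measures both the effect of a transposition and the size of the privacy noise. When it tends to zero, the rank sum becomes normal and the noise disappears. Otherwise, the noise leaves an exponential tail. In the second case the normal reference distribution is not asymptotically correct, and the noise should be included in the calibration of the test.

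\appendix

\section{Proofs}\label{app:proofs}

\subsection{A lemma on random orderings}

\begin{lemma}\label{lem:swap}
Let $A_1,\dots,A_n$ be a uniformly random ordering of numbers $a_1,\dots,a_n\in[0,M]$, not all equal. Put $U=\sum_{i\leq n_1}(A_i-\bar a)$ and $\sigma^2=n_1n_2S^2/(n(n-1))$. Then, for every real $t$,
\[
\big|\E e^{\ii tU/\sigma}-e^{-t^2/2}\big|\leq|t|^3M/\sigma .
\]
\end{lemma}

\begin{proof}
By rescaling, we may assume that $\sigma=1$. Let $D=A_1-A_n$ and $c=n_1n_2/(2n)$. Since $\sum_{i,j}(a_i-a_j)^2=2nS^2$, we have $\E D^2=2S^2/(n-1)$, and so $c\,\E D^2=1$.

\emph{One transposition.} We have $nU=\sum_{i\leq n_1<j}(A_i-A_j)$. Reordering within the groups does not change $U$, so each of the $n_1n_2$ pairs $(U,A_i-A_j)$ is distributed as $(U,D)$. Exchanging $A_1$ and $A_n$ shows that $(U-D,-D)$ also has this distribution. Hence, for any function $f$,
\begin{equation}\label{eq:swap}
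\E[Uf(U)]=2c\,\E[Df(U)]=c\,\E\big[D\{f(U)-f(U-D)\}\big].
\end{equation}

\emph{Two more transpositions.} Starting from $A_1,\dots,A_n$, exchange the entries in positions $n$ and $J$, and then those in positions $1$ and $I$. Here $J$ is uniform on $\{2,\dots,n\}$, $I$ is uniform on $\{1,\dots,n\}$, and $I$, $J$ and the ordering are independent. Given which two entries were originally first and last, the entries in positions $2,\dots,n-1$ are in uniformly random order. The first exchange extends this property to positions $2,\dots,n$, and the second extends it to all positions. Therefore the value $U'$ of the statistic for the new ordering is distributed as $U$ and is independent of $D$. Each exchange moves the statistic by at most $M$, so $|U'-U|\leq2M$.

\emph{Integration.} Take $f(x)=e^{\ii tx}$, so that $|f''|=t^2$. Every point between $U-D$ and $U$ is within $3M$ of $U'$, whence
\[
|f(U)-f(U-D)-Df'(U')|=\Big|\int_{U-D}^{U}\{f'(x)-f'(U')\}\,dx\Big|\leq3Mt^2|D|.
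\]
By independence, $c\,\E[D^2f'(U')]=\E f'(U)$. Thus \eqref{eq:swap} gives $|\E[Uf(U)]-\E f'(U)|\leq3Mt^2$. In terms of $\varphi(t)=\E e^{\ii tU}$, this reads $|\varphi'(t)+t\varphi(t)|\leq3Mt^2$. Finally,
\[
\big|\varphi(t)-e^{-t^2/2}\big|=\Big|\int_0^te^{(s^2-t^2)/2}\{\varphi'(s)+s\varphi(s)\}\,ds\Big|\leq M|t|^3.\qedhere
\]
\end{proof}

\subsection{The limiting distribution under $H_0$}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All limits may be taken along any given infinite set of sample sizes. We have $|d_1^*-d_1|\leq|Z'+\ln(2\delta)|/\eps_d+3/2$, so $(d_1^*-d_1)/n\to0$ in probability. By \eqref{eq:var},
\[
\frac{\widetilde\sigma^2}{\sigma^2}=\frac{1/4-(d_1^*/n)^2}{1/4-(d_1/n)^2}\to1\quad\text{in probability},
\]
because the denominator tends to $\lambda(1-\lambda)>0$. By Slutsky's lemma, \eqref{eq:clt} is therefore equivalent to
\[
\widetilde U_1/\sigma=U_1/\sigma+\Pi Z\cond\cN(0,1),\qquad\text{where }\Pi=\GS^*/(\eps_U\sigma).
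\]
Since $M\leq\GS^*\leq2M$ and $\sigma^2/S^2\to\lambda(1-\lambda)$, the quantities $\Pi$, $M/\sigma$ and $M/S$ are within constant factors of one another.

If $M/S\to0$, then $U_1/\sigma\cond\cN(0,1)$ by Lemma~\ref{lem:swap} and L\'evy's continuity theorem, while $\Pi Z\to0$ in probability. This proves \eqref{eq:clt}.

Otherwise, $\Pi\geq b$ along a subsequence, for some $b>0$. Fix $x>0$. Given $U_1$, there is probability $\frac12e^{-x/b}$ that $|Z|\geq x/b$ and $Z$ has the sign of $U_1$, counting zero as positive. Along the subsequence, therefore,
\[
\Prob\big(|\widetilde U_1/\sigma|\geq x\big)\geq\tfrac12e^{-x/b}.
\]
For large $x$, the right side exceeds the corresponding standard normal probability. So \eqref{eq:clt} fails.
\end{proof}

\section{Proofs concerning the rank transformation}\label{app:psi}

\begin{proof}[Proof of Proposition~\ref{prop:yes}]
For an integer $1\leq L\leq n/2$, pair the $L$ smallest scores with the $L$ largest. Since $(x-\bar a)^2+(y-\bar a)^2\geq(x-y)^2/2$, we obtain
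\begin{equation}\label{eq:pair}
S^2\geq\tfrac L2\,(a_{n-L+1}-a_L)^2.
\end{equation}

(i) Fix $L$. Then $a_{n-L+1}/M=\psi(m-L+1)/\psi(m)\to1$. Also $a_L/M\to0$: if $\psi$ is unbounded, then $a_L\leq\psi(L)$ and $M\to\infty$, and if $Q\to\infty$, then eventually $a_L=0$. By \eqref{eq:pair}, $\liminf S^2/M^2\geq L/2$, and $L$ is arbitrary.

(ii) Take $L=\min\{Q,m\}$, which is of order $n$. Then \eqref{eq:pair} gives $S^2\geq L\psi(1)^2/2$, whereas $M^2=o(n)$.

(iii) Either $a_1=0$, or $a_1=\psi(1)$ and $M\geq\psi(2)$. In both cases,
\[
\Big(1-\frac{\psi(1)}{\psi(2)}\Big)M\leq a_n-a_1\leq2\max_i|a_i-\bar a|\leq2(n\mu_4)^{1/4}=O(n^{-1/4}S).
\]

(iv) Call $j\geq1$ \emph{steep} if $\ln(\psi(j+1)/\psi(j))>j^{-1/2}$. These logarithms are positive, and their sum over $j\leq N$ is $\ln(\psi(N+1)/\psi(1))=O(\ln N)$. Hence only $O(\sqrt N\ln N)$ integers $j\leq N$ are steep. Discard $n$ if the interval $[m-\ln m,m]$ contains a steep integer. Each value of $m$ arises from a bounded number of values of $n$, so we discard $O(\sqrt N\ln^2N)$ of the sample sizes $n\leq N$. Along the remaining ones, $\psi(m-L+1)/\psi(m)\to1$ for each fixed $L$, and the argument for (i) applies.
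\end{proof}

\section{Correction of Theorem 3.3 of Levine and Ramsay}\label{app:correction}

The faulty step in \cite{LR} is Lemma A.6, which amounts to the claim that $C_n=S^2/(nM^2)$ stays bounded away from zero. Its proof relies on a recursion $C_{n+1}\geq pC_n$ with $p<1$, which yields no such bound. The claim already fails for $\psi(x)=\ln(1+x)$ and $Q=0$. Indeed, the mean minimizes the sum of squared deviations, so
\[
S^2\leq\sum_i(a_i-M)^2\leq(n+1)\int_0^1\ln^2u\,du=2(n+1),
\]
while $M\to\infty$. In this example the normal limit still holds, by Proposition~\ref{prop:yes}(i). In the counterexamples of Proposition~\ref{prop:no} it does not.

\begin{proof}[Proof of Proposition~\ref{prop:no}]
(i) Let $T=\sum_{j\geq1}(\psi_\infty-\psi(j))^2$. Since $M\to\psi_\infty\in(0,\infty)$, we must show that $S\to\infty$ exactly when $T=\infty$. On the one hand,
\[
S^2\leq\sum_i(a_i-\psi_\infty)^2\leq Q\psi_\infty^2+T.
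\]
On the other hand, $\bar a\to\psi_\infty$, so $\liminf S^2\geq\sum_{j\leq L}(\psi_\infty-\psi(j))^2$ for every $L$. For the arctangent, $\pi/2-\tan^{-1}j=\tan^{-1}(1/j)\leq1/j$. Thus $T<\infty$, and \eqref{eq:clt} fails by Theorem~\ref{thm:main}.

(ii) Choose integers $1=m_1<m_2<\cdots$ with $m_{\ell+1}^{k-1/2}\geq m_\ell^k+1$. Put $\psi(0)=0$ and
\[
\psi(j)=m_\ell^k+1-m_\ell/j\qquad\text{for integers }m_\ell\leq j<m_{\ell+1},
\]
and interpolate linearly. This function is continuous, strictly increasing and unbounded, and $\psi(j)\leq j^k+1$. When $m=m_{\ell+1}$, we have $M=m^k$, and each of the other $m-1$ nonzero scores is at most $m_\ell^k+1\leq M/\sqrt m$. Hence $S^2\leq\sum_i a_i^2\leq2M^2$. For each of the stated choices of $Q$, the number $m=n-Q$ takes every sufficiently large integer value. So $M/S\geq1/\sqrt2$ for infinitely many $n$.
\end{proof}

\end{document}
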